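# When Large Teams Depart from Their Mean-Field Limit: A Phase Transition in Cooperative-Competitive Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning methods for large competing teams target the Nash equilibrium (NE) of a Mean-Field Type Game (MFTG), which is an approximate equilibrium for teams of $M$ agents. We show that the actual equilibrium of the finite game need not approach it. This happens even when the MFTG is linear-quadratic and every finite game has exactly one NE. We consider two teams with smooth individual preferences that average to zero and so disappear from the MFTG. We identify the exact critical coupling and critical horizon beyond which the equilibrium policies stop converging uniformly. Just above the critical coupling, the equilibrium costs converge as $M\to\infty$ to limits strictly below the mean-field costs, for both teams. Estimating these costs takes exponentially many episodes in $M$. When the teams share the cost of effort, we construct a fixed game whose equilibria converge to the social optimum. We also show that a real-analytic solution of the limiting Hamilton-Jacobi-Isaacs (HJI) equations does not guarantee convergence of policies, even with identical agents.

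## 1 Introduction

In a Cooperative-Competitive (CC) game, agents cooperate with their teammates and compete with other teams. Zaman, Koppel, Laurière and Başar [1] study such games under linear-quadratic (LQ) structure. They pass to infinite teams, solve the resulting MFTG through its HJI equations, and learn the solution by policy gradient. They name games beyond the LQ class as the next step.

**The approximation guarantee** in [1] says that the mean-field NE is an $O(1/M)$-NE of the finite game. It does not say that exact equilibria of the finite game lie near the mean-field NE.

**The convergence problem** concerns this second property. For mean-field games among individual players, a sufficiently smooth solution of the limit equation implies convergence of the closed-loop equilibria [2]. A team, however, keeps its influence in the limit, and its opponent reacts to it. This leads to our question:

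<p align="center"><i>Does the equilibrium of a game between large teams converge to that of its MFTG?</i></p>

In general it does not. The **main contributions** are the following.

- For an LQ game with mean-zero individual preferences, we determine when the equilibrium policies converge uniformly, apart from boundary cases. Near the threshold we prove that the costs converge to a different limit, and we compute it to first order (Theorem 3).
- We deduce a sample complexity lower bound exponential in the team size (Corollary 5).
- With shared effort costs, the finite teams can cooperate fully while the MFTG predicts permanent conflict (Theorem 7).
- With shared effort costs and identical agents, convergence of policies can fail although the limit HJI equations have a real-analytic solution (Theorem 8).

In each theorem the agents' cost functions do not depend on $M$, and the conclusion concerns the full sequence $M\to\infty$.

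**Mechanism.** A team average carries noise of variance of order $1/M$. This noise damps perturbations of the value functions only below a wavelength of order $1/M$. Just above that wavelength, strategic feedback amplifies them at a rate of order $M$. Averaging over $M$ evenly spaced agent types leaves a tiny ripple on exactly this scale.

**Related Work.** Approximate-equilibrium bounds for MFTGs appear in [1, 3], and a general probabilistic formulation in [4].

The closest earlier work is that of Bressan and Shen [5]; see also [6]. They show that the HJI system of a two-player deterministic game is generically ill-posed. They also construct special chattering solutions by vanishing viscosity, which appear to be unstable. The oscillations in Theorem 3 are of this kind. The new point is that a fixed team game generates them by itself, on a period where they are stable, so they determine the large-population limit.

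Small payoff changes are known to support cooperation in finitely repeated smooth games [7]. Section 4 uses the complex Cole–Hopf transform, whose singularities are studied in [8]. Theorem 8 parallels the singular effect of small surface tension on smooth Hele-Shaw flows [9].

**Notation.** The imaginary unit is $\mathrm i$, and $i\in\{1,2\}$ indexes teams. A bar over $X$ or $u$ denotes a team average; elsewhere it denotes conjugation. Primes are derivatives in $z$, $\tau=T-t$, and $\langle\cdot\rangle$ is the average over a period.

## 2 Setup & Equilibrium Characterization

**Cooperative-Competitive Game.** Each team has $M$ agents. Agent $j$ of team $i$ has type $\theta_j=2\pi j/M$ and state

$$dX^{i,j}_t=u^{i,j}_t\,dt+\sigma\,dW^{i,j}_t,\qquad X^{i,j}_0=0,$$

with $\sigma>0$ and independent Brownian motions. A team policy is a bounded, progressively measurable function of the history of all $2M$ states. The dynamics are understood in the weak sense.

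The teams contest the outcome $Z=\bar X^1+\bar X^2$. Team $i$ minimizes

$$J^i_M=\mathbb E\Big[\int_0^TL^i(u_t)\,dt+g^M_i(Z_T)\Big],\qquad g_i^M(z)=g_i(z)+\frac1M\sum_{j=1}^M\phi_i(z,\theta_j).$$

Except in Theorem 8, $g_1(z)=a_1z$ and $g_2(z)=-a_2z$, with stakes $a_1,a_2>0$. The individual preferences $\phi_i$ are smooth and bounded with all their derivatives. They are $2\pi$-periodic in $\theta$, with mean zero in $\theta$. We use two running costs:

$$\text{private effort:}\qquad L^i=\frac1{2M}\sum_j|u^{i,j}|^2,$$

$$\text{shared effort:}\qquad L^i=\frac1{2M}\sum_j|u^{i,j}|^2+\frac12|\bar u^{-i}|^2+p(\bar u^1-\bar u^2).$$

Under shared effort we take $a_1=a_2=a$. The penalty $p$ is smooth, even and convex. It vanishes on $[-K,K]$ for some $K>2a$, and $p(v)=e^{|v|}$ for large $|v|$.

**Mean-Field Approximation (MFTG).** In the limit, types are uniform on $[0,2\pi]$ and $Z_t=\mathbb EX^1_t+\mathbb EX^2_t$. The preferences $\phi_i$ integrate to zero. What remains is an LQ game with linear terminal costs, up to a penalty that is inactive at equilibrium. Its NE is

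$$u^{1*}_\infty=-a_1,\qquad u^{2*}_\infty=a_2.$$

The costs are $J^{i*}_\infty=(a_1a_2-a_i^2/2)T$ under private effort and $J^{i*}_\infty=a^2T$ under shared effort.

This profile is an exact NE of the finite game when $\phi_i=0$. Since $\|g_i^M-g_i\|_\infty=O(M^{-k})$ for every $k$, it is always an $O(M^{-k})$-NE.

**Characterization of Nash Equilibria.** Put $\nu=\sigma^2/M$. Under private effort the HJI equations for $V_i(\tau,z)$ are

$$\partial_\tau V_i=\nu V_i''-\tfrac12(V_i')^2-V_1'V_2',\qquad V_i(0,\cdot)=g_i^M,\tag{1}$$

and every agent of team $i$ plays $u^{i*}_M=-V_i'$.

Under shared effort, put $S=V_1+V_2$ and $D=V_1-V_2$. The policies satisfy $u^{1*}_M+u^{2*}_M=-S'$, and their difference $v=u^{1*}_M-u^{2*}_M$ solves $v+2p'(v)=-D'$. With $\Pi(D')=\frac12v^2+2p(v)$, the equations are

$$\partial_\tau S=\nu S''-\tfrac12(S')^2+\Pi(D'),\qquad \partial_\tau D=\nu D''-S'D'.\tag{2}$$

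Convexity gives $p(v)\le vp'(v)$. Hence $0\le\Pi(d)\le d^2/2$, with equality on the right for $|d|\le K$. The growth of $p$ gives $\Pi(d)\le C(1+|d|)$.

The HJI equations of the MFTG are (1) and (2) with $\nu=0$ and data $g_i$.

**Lemma 1.** *Suppose $g^M_1-a_1z$ and $g_2^M+a_2z$ are smooth and have a common period. Then the HJI equations have a unique smooth solution on $[0,T]$ whose gradient has that period. The associated feedback is the only NE of the finite game, up to null sets. Its costs are $J_M^{i*}=V_i(T,0)$.*

The proof is in Appendix A. Uniqueness holds among all history-dependent policies, so our results involve no equilibrium selection.

## 3 Phase Transition in the Mean-Field Limit

In this section effort is private and only team 1 is heterogeneous:

$$\phi_1(z,\theta)=\phi(\kappa z-\theta),\qquad\phi_2=0.$$

Here $\kappa>0$, and $\phi(x)=\sum_{k\ne0}\hat\phi_ke^{\mathrm ikx}$ is real and smooth.

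**Assumption 2 (Regular Decay).** *The sequence $k^4|\hat\phi_k|$ is positive and nonincreasing for large $k$, and $-k^{-1}\log|\hat\phi_k|\to r\in[0,\infty)$.*

Thus $r$ is the radius of analyticity of $\phi$. Examples are $\sum_{k\ge1}e^{-rk}\cos kx$ for $r>0$, and $\sum_{k\ge1}e^{-\sqrt k}\cos kx$ for $r=0$. Define the coupling $\alpha$ and, when $\alpha>1$, the critical horizon $T_c$:

$$\alpha=\frac{\sqrt{a_1a_2}}{\sigma^2\kappa},\qquad T_c=\frac{r}{\sigma^2\kappa^2(\alpha-1)}.$$

Let $\mathcal E_M=\max_i\sup_{t,z}|u^{i*}_M(t,z)-u^{i*}_\infty|$.

**Theorem 3.** *Let Assumption 2 hold.*

1. *If $\alpha<1$, or if $\alpha>1$ and $T<T_c$, then $\mathcal E_M\to0$ and $J^{i*}_M\to J^{i*}_\infty$.*
2. *If $\alpha>1$ and $T>T_c$, then $\liminf_M\mathcal E_M>0$.*
3. *There is $\epsilon_0>0$, depending only on $a_1/a_2$, such that for $1<\alpha<1+\epsilon_0$ and $T>T_c$,*

$$\lim_{M\to\infty}J^{i*}_M=J^{i*}_\infty-\gamma_i\,(T-T_c),\qquad i=1,2.$$

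*The constants $\gamma_i$ are positive and independent of $\phi$ and $T$. As $\alpha\downarrow1$ with $a_1/a_2$ fixed,*

$$\gamma_i=\Big(\frac{12}5+o(1)\Big)\frac{a_i}{a_1+a_2}\,\sigma^4\kappa^2(\alpha-1).$$

The proof is in Appendix B. Multiplying $\phi$ by a nonzero constant, however small, changes none of the conclusions. Moreover, for any $a_1,a_2,\sigma,T$, part 3 applies with $r=0$ and a suitable $\kappa$. So no weak-coupling or short-horizon condition on the MFTG alone can guarantee convergence.

The key step turns the limit $M\to\infty$ into the long-time limit of a single equation. Set

$$P=V_1'-a_1,\qquad Q=V_2'+a_2,\qquad b_i=\sqrt{a_i/(a_1+a_2)},\qquad\zeta=b_1+\mathrm ib_2.$$

**Lemma 4.** *In the variables $s=M\sigma^2\kappa^2\tau$ and $y=M\kappa(z+(a_2-a_1)\tau)$, the function $w=(P/b_1-\mathrm iQ/b_2)/(\sigma^2\kappa)$ is $2\pi$-periodic with mean zero. It solves*

$$w_s=w_{yy}-\mathrm i\alpha w_y+N(w)_y,\qquad N(w)=-\tfrac38\zeta w^2-\tfrac14\bar\zeta|w|^2+\tfrac18\zeta\bar w^2,\tag{3}$$

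*and its initial Fourier coefficients are $w_k(0)=\mathrm ikM\hat\phi_{kM}/(\sigma^2b_1)$.*

*Proof.* Averaging over types gives $g_1^M-g_1=\sum_{k\neq0}\hat\phi_{kM}e^{\mathrm ikM\kappa z}$. Differentiating (1) gives

$$P_\tau=\nu P''+\big[(a_2-a_1)P-a_1Q-\tfrac12P^2-PQ\big]',$$

$$Q_\tau=\nu Q''+\big[(a_2-a_1)Q+a_2P-\tfrac12Q^2-PQ\big]'.$$

The moving frame removes the first term in each bracket. Substituting $P=\sigma^2\kappa b_1(w+\bar w)/2$ and $Q=\mathrm i\sigma^2\kappa b_2(w-\bar w)/2$ gives (3). ∎

**Consequence for Learning.** Suppose an algorithm plays $n$ episodes with policies of its choice. It observes all states, and each agent's cost with an independent $\mathcal N(0,1)$ error. Let $\phi^{<M}$ be the part of $\phi$ with frequencies $|k|<M$.

**Corollary 5.** *In the setting of Theorem 3(3), let $r>0$. Suppose the algorithm estimates $J^{1*}_M$ within $\gamma_1(T-T_c)/3$, with probability at least $2/3$, for both $\phi$ and $\phi^{<M}$. Then $n\ge e^{2rM-o(M)}$.*

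*Proof.* The team average of $\phi^{<M}$ vanishes, so its equilibrium cost is $J^{1*}_\infty$. For large $M$, the algorithm therefore distinguishes the two games. The relative entropy between its observations in the two games is at most $\frac12nM\|\phi-\phi^{<M}\|_\infty^2=ne^{-2rM+o(M)}$. Pinsker's inequality gives the claim. ∎

## 4 Achieving Full Cooperation

We now turn to shared effort, where the discrepancy can be total. Put $\Psi=e^{-S/2\nu}$ and $\chi=D/2\nu$. System (2) becomes

$$\Psi_\tau=\nu\Psi''-q\Psi,\qquad\chi_\tau=\nu\chi''+2\nu\frac{\Psi'}{\Psi}\chi',\qquad 0\le q:=\frac{\Pi(D')}{2\nu}\le\nu(\chi')^2.\tag{4}$$

**Lemma 6.** *(a) Where $|D'|\le K$, system (2) is equivalent to $\psi_\tau=\nu\psi''$ for $\psi=\Psi e^{-\mathrm i\chi}$.*

*(b) For any solution of (2) and any constant $\chi_*$, the function $F=\Psi\,[1-\frac12(\chi-\chi_*)^2]$ satisfies $F_\tau\ge\nu F''$.*

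*Proof.* For smooth $f$, (4) gives

$$(\partial_\tau-\nu\partial_z^2)\big(\Psi f(\chi)\big)=-\Psi\big[qf(\chi)+\nu(\chi')^2f_{\chi\chi}(\chi)\big].$$

For (a), take $f=e^{-\mathrm i\chi}$ and use $q=\nu(\chi')^2$. The converse follows by separating modulus and phase. For (b), use $f\le1$ and $f_{\chi\chi}=-1$. ∎

Part (a) lets us create, from an almost invisible perturbation, a region where the teams have nothing to fight over. Part (b) keeps the total cost there small at all earlier times $t$, whatever happens elsewhere.

**Theorem 7.** *Consider shared effort, with any $a,\sigma,T>0$. There are preferences $\phi_1,\phi_2$, independent of $M$ and arbitrarily small in any prescribed $C^k$ norm, such that every finite game has a unique NE and*

$$\mathbb E\int_0^T\big(|u^{1*}_M|^2+|u^{2*}_M|^2\big)\,dt=O(M^{-1/8}),\qquad J^{i*}_M\to0.$$

The proof is in Appendix C. In the MFTG each team pays $a^2T$, while the socially optimal total cost is zero.

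Heterogeneity is not the only cause of failure.

**Theorem 8.** *Consider shared effort, with $\phi_1=\phi_2=0$ and any $a,\sigma,T>0$. There are real-analytic $g_1,g_2$, with $g_1-az$ and $g_2+az$ periodic, such that:*

1. *the HJI equations of the MFTG have a real-analytic solution on $[0,T]\times\mathbb R$;*
2. *no subsequence of the finite-team equilibrium policies converges uniformly to the associated mean-field policies.*

The proof is in Appendix D.

## 5 Conclusion

A mean-field NE can be an extremely accurate approximate equilibrium and still mispredict the unique equilibrium of every large finite game. The principle that a smooth solution of the limit equations implies convergence does not carry over from individual players to teams.

These results do not contradict [1], which treats approximate equilibria of exactly LQ games in discrete time. Our games run in continuous time without common noise, and Theorems 3 and 7 use evenly spaced types. Under private effort, we identify the limiting costs beyond $T_c$ only for $\alpha$ near 1. Their values for larger $\alpha$, and for randomly drawn types, remain open.

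# Appendix

## A. Proof of Lemma 1 [Existence and uniqueness of the NE]

Both systems are semilinear parabolic systems with periodic gradients. A unique smooth solution exists for as long as $V'$ stays bounded, so it suffices to rule out blow-up of $V'$ in finite time.

**Private effort.** We use exponential subsolutions, following Bensoussan and Frehse [10]. Let $\lambda^1=(4,-2)$, $\lambda^2=(-2,4)$ and $\lambda^3=(-2,-2)$. These vectors sum to zero. For $E_k=e^{\lambda^k\cdot V/\nu}$, (1) gives

$$(\partial_\tau-\nu\partial_z^2)E_k=-\nu^{-1}E_k\,B_k(V'),$$

where

$$B_1(\xi)=18\xi_1^2-14\xi_1\xi_2+3\xi_2^2,\qquad B_2(\xi)=B_1(\xi_2,\xi_1),\qquad B_3(\xi)=3\xi_1^2+4\xi_1\xi_2+3\xi_2^2.$$

All three forms are positive definite. Each $E_k$ is therefore bounded by the heat extension of its initial value. Hence $V$ is locally bounded up to any finite blow-up time.

Suppose $V'$ blows up. Rescale parabolically around points where $|V'|$ attains its running maximum. System (1) is invariant under this scaling. Interior estimates give a bounded limit solution $\tilde V$ on $(-\infty,0]\times\mathbb R$ with $|\tilde V'(0,0)|=1$.

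The corresponding $\tilde E_k$ are bounded subsolutions. Let $G$ be a standard Gaussian. Heat kernels issued from any two fixed points merge in total variation in the distant past. Hence

$$\mathbb E\,\tilde E_k(-s,\sqrt{2\nu s}\,G)\to\sup\tilde E_k\qquad(s\to\infty).$$

So $\lambda^k\cdot\tilde V(-s,\sqrt{2\nu s}\,G)$ tends in probability to $m_k:=\sup\lambda^k\cdot\tilde V$. Summing over $k$ gives $\sum_km_k=0$. This forces $\lambda^k\cdot\tilde V\equiv m_k$ for each $k$. Thus $\tilde V$ is constant, a contradiction.

**Shared effort.** Norms are taken over one period. Since $(D')_\tau=\nu D'''-(S'D')'$, the norm $\|D'\|_1$ does not increase. Hence $\|q\|_1$ is bounded.

The maximum principle bounds $\Psi$ from above. The Feynman–Kac formula and Jensen's inequality bound it away from zero. The derivative of the heat kernel has $L^2$ norm $O(\tau^{-3/4})$, so Duhamel's formula bounds $\|\Psi'\|_2$, and therefore $\|S'\|_2$. The same kernel estimate then gives

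$$\|D'(\tau)\|_\infty\le C+C\int_0^\tau(\tau-s)^{-3/4}\|D'(s)\|_\infty\,ds.$$

So $D'$ is bounded. Then $q$ is bounded, and so is $S'$.

**The equilibrium.** For any profile $u$, martingale representation writes the continuation cost of team $i$ as

$$dY^i=-h^i(u)\,dt+\xi^i\cdot dX,\qquad h^i(u)=L^i(u)+\xi^i\cdot u,$$

where $\int|\xi^i|^2dt$ has all moments. A deviation to $v^i$ changes the cost by

$$\mathbb E^{(v^i,u^{-i})}\int_0^T\big[h^i(v^i,u^{-i})-h^i(u)\big]\,dt.$$

The function $h^i$ is strongly convex in $u^i$. Hence $u$ is a NE exactly when each $u^i$ minimizes $h^i(\cdot,u^{-i})$ almost everywhere. For necessity, move $u^i$ toward the minimizer by at most one unit. By Itô's formula, the HJI feedback $u^*$ satisfies this condition, with the bounded integrands $\xi^{i*}=M^{-1}V_i'\mathbf 1$.

The two optimality conditions are the first-order conditions of one strongly convex function of $u$. They therefore determine $u$ as a Lipschitz function of $\xi$. For any other NE $u$, boundedness of $u,u^*,\xi^*$ shows that the two drivers $h^i$ differ by at most $C|\xi-\xi^*|$. Apply Itô's formula to $|Y-Y^*|^2$ under the uncontrolled law, and then Gronwall's inequality. This gives $\xi=\xi^*$, and hence $u=u^*$. ∎

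## B. Proof of Theorem 3 [Phase transition]

Put $\epsilon=\alpha-1$. The linear part of (3) multiplies $w_k$ by $\lambda_k=\alpha k-k^2$. Thus $\lambda_1=\epsilon$, and $\lambda_k\le\epsilon|k|$ for all $k\ne0$. When $\epsilon>0$, the time $T_c$ corresponds to $s=rM/\epsilon$.

For large $M$, Assumption 2 gives

$$|w_1(0)|=e^{-rM+o(M)},\qquad w_1(0)\to0,\qquad|w_k(0)|\le|k|^{-3}|w_1(0)|.\tag{5}$$

Subtract the affine solution from $V$ and average (1) over a period, which has length $O(1/M)$. As long as $w$ is bounded,

$$J^{1*}_M-J^{1*}_\infty=-\int_0^T\big\langle\tfrac12P^2+PQ\big\rangle\,d\tau+O(1/M).\tag{6}$$

The same holds for team 2, with $P$ and $Q$ exchanged.

**Part 1.** For $\rho\ge0$, the norm $\|w\|_\rho=\sum_k|w_k|e^{\rho|k|}$ is submultiplicative. Hence $\|N(w)_y\|_\rho\le2\|w\|_\rho\|w_y\|_\rho$, and

$$\frac d{ds}\|w\|_{\rho(s)}\le\big(\epsilon+\dot\rho+2\|w\|_{\rho(s)}\big)\|w_y\|_{\rho(s)}.\tag{7}$$

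We apply (7) to Galerkin approximations and pass to the limit.

If $\epsilon<0$, take $\rho\equiv0$. If $\epsilon>0$ and $r>0$, take

$$\rho(s)=r'M-(\epsilon+\eta)s,\qquad0<r'<r,\quad\eta>0.$$

In both cases $\|w(0)\|_{\rho(0)}\to0$. So for large $M$, (7) shows that the norm does not increase while $\rho\ge0$. When $T<T_c$, this covers the whole horizon provided $r-r'$ and $\eta$ are small. Hence $\mathcal E_M\to0$, and (6) gives convergence of the costs.

**Part 2.** Write $\|w\|_2^2=\sum_k|w_k|^2$. We first show that for every small $\beta>0$ and all large $M$, there is $s_1\le rM/\epsilon$ with

$$|w_1(s_1)|\ge e^{-2\beta M},\qquad\|w(s_1)\|_2^2\le3|w_1(s_1)|^2.\tag{8}$$

If $r=0$, take $s_1=0$ and use (5).

If $r>0$, let $\beta<r/4$ and define $s_1$ by $\rho(s_1)=\beta M$. Choose $r'$ and $\eta$ so that $\epsilon s_1\ge(r-\frac32\beta)M$. By Part 1, the modes $|k|\ge2$ have total size $O(e^{-2\beta M})$ at $s_1$.

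Since $w_0=0$, a product of modes $j,k$ contributes to the modes $\pm1$ of $N(w)$ only if $|j|+|k|\ge3$. These modes of $N(w)$ are thus $O(e^{-3\rho(s)})$. Duhamel's formula gives

$$w_{\pm1}(s_1)=e^{\lambda_{\pm1}s_1}w_{\pm1}(0)+O(e^{-3\beta M}).$$

Therefore $|w_1(s_1)|\ge e^{-3\beta M/2-o(M)}$ and $w_{-1}(s_1)=O(e^{-3\beta M})$. This proves (8).

Next, split $w=w^++w^-$, where $w^+$ contains the modes $1\le k<\alpha$. Let $\mu>0$ be the smallest $\lambda_k$ among these modes. Suppose $|w|\le\delta\le1$ on the whole horizon, so that $\|N(w)\|_2\le\delta\|w\|_2$. The other modes have $\lambda_k\le0$, and $\lambda_k\le-k^2/2$ for $|k|>2\alpha$. Young's inequality gives

$$\frac d{ds}\|w^+\|_2^2\ge2\mu\|w^+\|_2^2-C\delta\|w\|_2^2,\qquad\frac d{ds}\|w^-\|_2^2\le C\delta\|w\|_2^2,$$

with $C=C(\alpha)$.

Put $\mathcal Q=3\|w^+\|_2^2-\|w^-\|_2^2$. If $\delta=\delta(\alpha)$ is small, then $\dot{\mathcal Q}\ge\mu\mathcal Q$ whenever $\mathcal Q\ge0$. By (8), $\mathcal Q(s_1)\ge e^{-4\beta M}$. So $\mathcal Q$ exceeds $3\delta^2$ by time $s_1+5\beta M/\mu$. Since $T>T_c$, this time lies within the horizon for small $\beta$, a contradiction. Hence $\sup|w|>\delta$ for all large $M$.

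**Part 3.** We work in the mean-zero subspace of $H^1$. The map $w\mapsto N(w)_y$ is smooth from $H^1$ to $L^2$. For $|\epsilon|\le1/4$, every $\lambda_k$ with $k\ne0,1$ is at most $-3/2$.

Cut off the nonlinearity outside a small fixed ball, preserving translation invariance. We use the center manifold theorem with asymptotic phase [11, §6.1]. For small $|\epsilon|$, it provides the following.

- There is a translation-invariant, flow-invariant manifold $\{Ae^{\mathrm iy}+h(A,\epsilon)\}$. The function $h$ is $C^5$ near the origin, has no first mode, and is $O(|A|^2)$.
- For every solution $w$ and time $s_0$, some solution $\tilde w$ on the manifold satisfies, for $s\ge s_0$,

$$\|w(s)-\tilde w(s)\|_{H^1}\le Ce^{-(s-s_0)}\big\|w(s_0)-w_1(s_0)e^{\mathrm iy}-h(w_1(s_0),\epsilon)\big\|_{H^1}.\tag{9}$$

At $\epsilon=0$ we have $\lambda_2=-2$ and $\lambda_{-2}=-6$. Matching quadratic terms in (3) shows that the quadratic part of $h$ has the two coefficients

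$$h_2=-\tfrac{3\mathrm i}8\zeta A^2,\qquad h_{-2}=-\tfrac{\mathrm i}{24}\zeta\bar A^2.$$

To third order, the first Fourier coefficient of $N$ is then

$$-\tfrac14\bar\zeta h_2\bar A+\tfrac14\zeta\,\overline{h_{-2}}\,\bar A=\big(\tfrac3{32}+\tfrac1{96}\big)\mathrm i|A|^2A=\tfrac{5\mathrm i}{48}|A|^2A.$$

By translation invariance, $R=|A|$ obeys a scalar equation,

$$\dot R=R\big(\epsilon-\tfrac5{48}R^2+O(|\epsilon|R^2+R^3)\big).$$

For small $\epsilon>0$, its first positive equilibrium satisfies $R_*^2=(\frac{48}5+o(1))\epsilon$. All solutions in $(0,R_*)$ are time translates of one increasing solution $R_0$. This solution satisfies $R_0(s)\asymp e^{\epsilon s}$ as $s\to-\infty$ and $R_0(s)\to R_*$ as $s\to\infty$.

Fix a large $s_0$. By (5) and linearization, $w_1(s_0)=(e^{\epsilon s_0}+o(1))w_1(0)$, and the right side of (9) is at most $(Ce^{-s_0}+o(1))|w_1(0)|$. The amplitude of $\tilde w$ at time $s_0$ is therefore comparable to $|w_1(0)|$. It follows that

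$$R(s)=R_0(s-s_M),\qquad s_M=rM/\epsilon+o(M),\qquad\sup_{s\ge s_0}\|w-\tilde w\|_{H^1}\to0.$$

In particular, the cutoff is never reached when $\epsilon$ is small.

On the manifold, the integrand in (6) for team $i$ is a continuous function of $R$ alone. Inserting $w=Ae^{\mathrm iy}+O(R^2)$ shows that it equals

$$f_i(R)=\sigma^4\kappa^2\big(\tfrac14b_i^2R^2+O(R^3)\big).$$

As $M\to\infty$, it tends to $0$ for $\tau<T_c$ and to $\gamma_i:=f_i(R_*)$ for $\tau>T_c$. Dominated convergence gives the limit of the costs. The value of $R_*$ gives the expansion of $\gamma_i$, and its positivity for small $\epsilon$. ∎

## C. Proof of Theorem 7 [Convergence to the social optimum]

We first build terminal costs for each large $M$, and then realize all of them by one pair $\phi_1,\phi_2$.

Use the variables $x=az/\nu$ and $s=a^2\tau/\nu$. The horizon becomes $s_T=a^2T/\nu\asymp M$. Lemma 6(a) reads $\psi_s=\psi_{xx}$, valid while $|\chi_x|\le K/2a$. The unperturbed data are $e^{-\mathrm ix}$. Set

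$$n=\lfloor M^{3/4}\rfloor,\qquad s_1=M^{7/8},\qquad h=M^{1/8},$$

and fix $d\in(2\pi a/K,\pi)$.

**Step 1: a trigonometric polynomial with a gap in its zeros.** Let $x_k=\pi n+(k-n-\frac12)d$, and define

$$\Theta_0(x)=\prod_{k=1}^{2n}2\sin\frac{x-x_k}{2n}=\sum_{m=0}^{2n}c_me^{-\mathrm i(1-m/n)x}.$$

Then $|c_0|=1$ and $|c_m|\le\binom{2n}m$. The function $\Theta_0$ is even and $2\pi n$-periodic. It has no zeros in $|x|\le(\pi-d)n$.

Let $\Theta_\ell$ solve the backward heat equation $\partial_\ell\Theta=-\Theta_{xx}$. We claim that its zeros remain real and at least $d$ apart. While simple, they stay real and obey the classical law [12]

$$\dot y_j=2\sum_{k\ne j}(y_j-y_k)^{-1},$$

where $(y_k)$ lists all zeros and the sum is taken symmetrically. A minimal gap $\Delta=y_{j+1}-y_j$ satisfies

$$\dot\Delta=\frac4\Delta-\sum_{k\ne j,j+1}\frac{2\Delta}{(y_{j+1}-y_k)(y_j-y_k)}\ge\frac4\Delta-\frac4\Delta\sum_{m\ge1}\frac1{m(m+1)}=0.$$

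This proves the claim.

**Step 2: an exact solution up to time $s_1$.** Define

$$\psi(s,x)=c_0^{-1}e^{-s_1-h}\,\Theta_{s_1-s}(x+\mathrm ih),\qquad0\le s\le s_1.$$

This function solves the heat equation and does not vanish for real $x$. For large $M$, its phase satisfies

$$0<\chi_x=\sum_k\frac h{(x-y_k)^2+h^2}\le\frac\pi d+\frac2h<\frac K{2a}.\tag{10}$$

By Lemma 6(a), it gives the solution of (2) on $[0,s_1]$.

The term $m=0$ of $\psi$ is $e^{-s-\mathrm ix}$. At $s=0$, the term $m$ has modulus at most

$$\binom{2n}m\,e^{-mh/n}\,e^{-m(2n-m)s_1/n^2}.$$

For $0<m<2n$ this is at most $(2ne^{-s_1/n})^{\min(m,2n-m)}$. For $m=2n$ it equals $e^{-h}$. Hence $\psi(0,x)=e^{-\mathrm ix}(1+E(x))$, where $E$ has frequencies in $(0,2]$ and coefficients of total modulus $O(Me^{-M^{1/8}})$.

The corresponding terminal costs are $g_i+\Gamma_i^M$. The functions $\Gamma_i^M$ have a common period, and $\|\Gamma^M_i\|_{C^k}=O(M^{-l})$ for all $k$ and $l$.

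**Step 3: the shape at time $s_1$.** Because the $x_k$ are equally spaced, the product defining $\Theta_0$ telescopes:

$$\frac{\Psi(s_1,x+d)^2}{\Psi(s_1,x)^2}=\frac{\sin^2\frac{x+d-x_1}{2n}+\sinh^2\frac h{2n}}{\sin^2\frac{x+x_1}{2n}+\sinh^2\frac h{2n}}\le1\qquad\text{for }-\tfrac d2\le x\le\pi n-\tfrac d2.$$

Since $\Psi(s_1,\cdot)$ is even and periodic, its maximum $\Psi_*$ is attained in $[-2,2]$. On that interval, $|(\log\Psi)_{xx}|\le\sum_k(x-y_k)^{-2}=O(1/n)$. Together with evenness, this gives $\Psi\ge\Psi_*/2$ there. The Fourier coefficient $m=0$ gives $\Psi_*\ge e^{-s_1}$.

Put $\chi_*=\chi(s_1,0)$. For $|x|\le M^{9/16}$, every zero is at distance at least a constant times $n$. So (10) gives $\chi_x=O(h/n)$, and therefore $|\chi-\chi_*|=O(M^{-1/16})$. For all $x$, it gives $|\chi-\chi_*|\le C|x|$.

**Step 4: the rest of the horizon.** Lemma 1 continues the solution to time $s_T$. Let $G\sim\mathcal N(0,2(s_T-s_1))$. The function $F$ of Lemma 6(b) grows at most quadratically, so the maximum principle gives

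$$\Psi(s_T,0)\ge F(s_T,0)\ge\mathbb E\,F(s_1,G)\ge\Psi_*\big(cM^{-1/2}-Ce^{-cM^{1/8}}\big).$$

The first term comes from $|G|\le2$. The second bounds the contribution of $|G|>M^{9/16}$. In between, $F\ge0$. Consequently

$$J^{1*}_M+J^{2*}_M=-2\nu\log\Psi(s_T,0)\le2\nu(s_1+C\log M)=O(M^{-1/8}).$$

Since $g_1+g_2=0$ and $\Gamma^M_i$ is negligible, this bounds the expected control energy. It follows that $\mathbb EZ_T\to0$ and $J^{i*}_M\to0$.

**Step 5: one game for all $M$.** Set $\Gamma^M_i=0$ for $M$ below a large threshold $M_0$. With $\mu$ denoting the Möbius function, define

$$\phi_i(z,\theta)=\sum_{k\ge1}\Big(\sum_{l\ge1}\mu(l)\,\Gamma_i^{kl}(z)\Big)\cos k\theta.$$

The series converges with all its derivatives and has mean zero in $\theta$. It is as small as desired in a given $C^k$ norm once $M_0$ is large.

Averaging over the types $\theta_j$ keeps exactly the terms with $M\mid k$. Therefore

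$$\frac1M\sum_j\phi_i(z,\theta_j)=\sum_{m\ge1}\Gamma_i^{mM}(z)\sum_{l\mid m}\mu(l)=\Gamma^M_i(z).\qquad∎$$

## D. Proof of Theorem 8 [An analytic mean-field solution does not suffice]

Fix $0<\delta<\min(2a,K-2a)$. Multiplying $\tau,z,V,\nu$ by a common factor preserves (2), so we may assume $\delta T>1$.

We use the tree function $\mathcal T(x)=\sum_{j\ge1}j^{j-1}x^j/j!$, which solves $\mathcal Te^{-\mathcal T}=x$ for $|x|\le1/e$ [13]. Put

$$U=\mathcal T-\tfrac12\mathcal T^2=\sum_{j\ge1}j^{j-2}x^j/j!.$$

Then $x\,dU/dx=\mathcal T$, and $|U|\le\frac12$ on the closed disc $|x|\le1/e$.

**The mean-field solution.** With $t=T-\tau$, define

$$G(\tau,z)=2a\mathrm iz+2a^2\tau-\frac{U(x)}t,\qquad x=\delta te^{-2at}e^{\mathrm iz}.$$

Since $|x|\le\delta/(2ae)<1/e$, the function $G$ is real-analytic on $[0,T]\times\mathbb R$. With $\xi=\mathcal T(x)/t$, differentiation gives

$$G'=\mathrm i(2a-\xi),\qquad G_\tau=\tfrac12(2a-\xi)^2=-\tfrac12(G')^2.$$

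Also $|\xi|\le\mathcal T(\delta te^{-\delta t})/t\le\delta$. Hence $S+\mathrm iD=G$ solves (2) with $\nu=0$, and $|D'|\le2a+\delta<K$. We take $G(0,\cdot)$ as the terminal data. Then $S(T,0)=2a^2T-\delta$.

**The finite game.** Let $G^M=S^M+\mathrm iD^M$ be the finite-team solution. Suppose the policies converge uniformly along a subsequence.

Along that subsequence the penalty is eventually inactive. So $e^{-G^M/2\nu}$ solves the heat equation, and $(G^M)'\to G'$ uniformly. Averaging the equations over a period gives $G^M\to G$ uniformly.

On the other hand,

$$e^{-G^M(T,0)/2\nu}=\frac1{\sqrt{4\pi\nu T}}\int_{\mathbb R}\exp\Big(-\frac1{2\nu}\Big[G(0,y)+\frac{y^2}{2T}\Big]\Big)\,dy.$$

Put $\ell=\log(\delta T)>0$ and $\varrho=2aT-1-\ell>0$. Shift the contour to $\mathbb R-\mathrm i\varrho$, where $|x|=1/e$. On this line, $\operatorname{Re}G(0,\cdot)\ge2a\varrho-1/(2T)$. Bounding the integrand by its modulus gives

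$$S^M(T,0)\ge2a\varrho-\frac{1+\varrho^2}{2T}=S(T,0)+\frac{e^\ell-1-\ell-\ell^2/2}T.$$

The last term is positive and independent of $M$. This contradicts $G^M\to G$. ∎
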